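\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\begin{frontmatter}

\title{A descent proof of local stability and convergence for the
pullback-corrected scalar auxiliary variable optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pullback-corrected scalar auxiliary variable (PB--SAV) optimizer combines
momentum with a curvature matrix formed from the components of the objective.
For a fixed mobility, Zhang, Zhang, and Lin found its exact local stability
condition and proved that this condition gives geometric convergence under
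arbitrary scalar relaxation. We give a shorter proof of both statements with
no added hypothesis. The linearized update is a descent step for a quadratic
form that is symmetric in two consecutive iterates, and the stability
condition says that this form is positive definite. One identity then gives
sufficiency, necessity, and a contracting norm, with no characteristic
polynomial. The scalar tracking error plus a multiple of the squared norm is
a Lyapunov function for the nonlinear update. Its monotonicity confines the
iterates and locates the limit of the scalar. The relaxation enters only
through an interval containing the accepted scalar, so the result holds for
every rule that selects from this interval.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Training objectives that combine physical residuals, data, and regularization
take the form
\begin{equation}
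  F(\theta)=\sum_{i=1}^{m}E_i(\theta),\qquad \theta\in\R^d.
\end{equation}
Scalar auxiliary variable (SAV) schemes \cite{shen2018} evolve the parameters
together with a scalar that approximates the square root of the shifted
objective. The pullback-corrected schemes of \cite{zhangshen2026} use the
gradients of the \(E_i\) to place a positive semidefinite matrix \(B\) in the
implicit solve. Zhang, Zhang, and Lin \cite{zzl2026} add momentum and a
mobility \(M\) to this construction.

Their main result concerns a stationary point with Hessian \(H_*\succ0\) and
correction \(B_*\). For step size \(\eta\), momentum parameter \(\beta\), and
a consistent scalar, the linearized parameter--momentum update is stable
exactly when
\begin{equation}
  H_*\prec2B_*+\frac{2(1+\beta)}{\eta}M^{-1},
  \label{eq:condition}
\end{equation}
and the relaxed optimizer then converges locally at a geometric rate
\cite[Theorems~3.9 and~3.11]{zzl2026}. Their proof, the only one we know,
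locates the roots of a quadratic matrix polynomial, constructs a norm from an
infinite series, and bounds the drift of the scalar on both branches of the
relaxation.

The tools used here come from the theory of linear iterations. Golub and Varga
\cite{golub1961} related second-order Richardson iteration to successive
overrelaxation on a doubled system. The Ostrowski--Reich theorem
\cite{reich1949,ostrowski1954} ties convergence of such relaxation methods to
positivity of the quadratic form that they decrease. Our form is the energy of
the stability theory for three-level difference schemes developed by Samarskii
and Gulin \cite{samarskii1970,gulin1968}. Proposition~\ref{prop:descent}
combines these ideas. We prove it in full and do not claim it as a new fact of
linear algebra.

For the heavy-ball method, local convergence by perturbation of the linear
recurrence goes back to Polyak \cite{polyak1964}. The same energy appears in
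the work of Orvieto \cite{orvieto2023} on quadratics. Liu et al.\
\cite{liu2026} add a tuned correction to it and obtain explicit attraction
regions for H\"older continuous Hessians. Those methods have neither a
pullback nor an auxiliary scalar. To control the scalar, we adapt the Taylor
estimate with which Liu and Tian \cite[Lemma~3.7]{liutian2020} bound the
energy variable of an unrelaxed scheme from below at small step sizes.

The contribution of this paper is to reduce the result of \cite{zzl2026} to
two monotone quantities.
\begin{itemize}[leftmargin=*]

\item \textbf{One identity for both directions of the criterion.}
A linearized step lowers a symmetric quadratic form by moving the older of two
iterates. Proposition~\ref{prop:descent} and Theorem~\ref{thm:stability}
obtain the exact condition and an explicit contracting norm from this
decrease.

\item \textbf{One Lyapunov function for the relaxed update.}
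In each step the tracking error grows by no more than a fixed multiple of the
decrease in the squared norm. This gives all the conclusions of
Theorem~\ref{thm:convergence}, using only the sign of the dissipation.

\end{itemize}

Section~\ref{sec:preliminaries} defines the update.
Section~\ref{sec:analysis} develops the local analysis, and
Section~\ref{sec:conclusions} summarizes it. The convergence theorem is proved
in \ref{app:convergence}. For completeness, \ref{app:energy} verifies the
modified energy law behind the relaxation.

\section{Preliminaries}
\label{sec:preliminaries}

For a symmetric matrix \(A\), definite or not, write
\(\norm{x}_A^2=x^{\T}Ax\). A square matrix is Schur stable if its eigenvalues
lie in the open unit disk. Equivalently, its powers tend to zero
\cite[Theorem~5.6.12]{horn2013}. This equivalence is the only cited result
used in the proofs.

\subsection{The pullback correction}

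Throughout, \(\theta_*\) is a stationary point of \(F\), and \(U\) is a closed
ball centered at \(\theta_*\). On a neighborhood of \(U\), each \(E_i\) is of
class \(C^2\) and satisfies \(E_i+C_i>0\) for a constant shift \(C_i\). Put
\(g=\nabla F\), \(Q=(F+\sum_iC_i)^{1/2}\), and, for a fixed
\(\alpha\in[0,1]\),
\begin{equation}
  S=\sum_{i=1}^m\frac{\nabla E_i\nabla E_i^{\T}}{2(E_i+C_i)}
    -\frac{gg^{\T}}{2Q^2},
  \qquad
  B=\frac{gg^{\T}}{2Q^2}+\alpha S.
\end{equation}
The matrix \(B\) is the correction \(B_\alpha\) of \cite{zzl2026}. By the
Cauchy--Schwarz inequality \(S\succeq0\), and hence \(B\succeq0\). We write
\(Q^n=Q(\theta^n)\) and \(Q_*=Q(\theta_*)\), likewise for the other functions,
and set \(H_*=\nabla^2F(\theta_*)\).

\subsection{The momentum update and its relaxation}

Fix a symmetric \(M\succ0\), a step size \(\eta>0\), and \(\beta\in[0,1)\).
The update of \cite{zzl2026} is
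\begin{subequations}
\label{eq:update}
\begin{gather}
  (M^{-1}+\eta B^n)\Delta\theta^{n+1}
  =\beta p^n-\eta\frac{q^n}{Q^n}g^n,
  \label{eq:solve}\\
  \theta^{n+1}=\theta^n+\Delta\theta^{n+1},
  \qquad p^{n+1}=M^{-1}\Delta\theta^{n+1},\\
  \bar q^{n+1}=q^n+d^{n+1},
  \qquad
  d^{n+1}=\frac{(g^n)^{\T}\Delta\theta^{n+1}}{2Q^n}
         =\nabla Q(\theta^n)^{\T}\Delta\theta^{n+1}.
  \label{eq:scalar}
\end{gather}
\end{subequations}
The unrelaxed scheme stores \(q^{n+1}=\bar q^{n+1}\). The relaxed scheme
chooses \(\rho^n\in[0,1]\) and stores
\begin{equation}
  q^{n+1}=\min\Bigl\{Q^{n+1},\,
  \sqrt{(\bar q^{n+1})^2+\rho^n\mathcal D^n}\Bigr\},
  \label{eq:relaxation}
\end{equation}
where the dissipation is
\begin{equation}
  \mathcal D^n
  =\frac{\norm{p^{n+1}-\beta p^n}_M^2+(1-\beta^2)\norm{p^n}_M^2}{2\eta}
  +(d^{n+1})^2+\alpha\norm{\Delta\theta^{n+1}}_{S^n}^2.
  \label{eq:dissipation}
\end{equation}
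Since \(\mathcal D^n\geq0\), the accepted scalar satisfies
\begin{equation}
  \min\{Q^{n+1},\bar q^{n+1}\}\leq q^{n+1}\leq Q^{n+1}.
  \label{eq:interval}
\end{equation}

\section{Local stability and convergence by alternating descent}
\label{sec:analysis}

\subsection{Two consecutive iterates}

Replace \((\theta-\theta_*,p)\) by the linearly equivalent state
\[
  z=(u,v),\qquad u=\theta-\theta_*,\qquad v=u-Mp.
\]
For \(\theta\in U\) we have \(g(\theta)=\bar H(\theta)u\), where
\(\bar H(\theta)=\int_0^1\nabla^2F(\theta_*+tu)\,\mathrm dt\). With
\(\kappa=q/Q(\theta)\), the update \eqref{eq:update} therefore sends \((u,v)\)
to \((w,u)\), where
\begin{equation}
  \bigl(M^{-1}+\eta B(\theta)\bigr)(w-u)
  =\beta M^{-1}(u-v)-\eta\kappa\bar H(\theta)u.
  \label{eq:two-iterates}
\end{equation}
Freezing the coefficients defines a matrix \(L(\theta,\kappa)\), continuous on
\(U\times\R\), for which
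\begin{equation}
  z^{n+1}=L(\theta^n,q^n/Q^n)\,z^n
  \qquad\text{whenever }\theta^n\in U.
  \label{eq:exact-form}
\end{equation}

\subsection{Descent in the older iterate}

We first treat a recurrence of the type \eqref{eq:two-iterates} with constant
coefficients, which need not commute.

\begin{proposition}
\label{prop:descent}
Let \(A,R,H\in\R^{d\times d}\) be symmetric with \(A\succ R\succeq0\). Define
the linear map \(L:(u,v)\mapsto(w,u)\) by
\begin{equation}
  A(w-u)=R(u-v)-Hu.
  \label{eq:linear}
\end{equation}
The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item \(0\prec H\prec2(A+R)\);
\item for some norm \(|\cdot|\) on \(\R^{2d}\), the induced norm satisfies
\(|L|<1\);
\item \(L\) is Schur stable.
\end{enumerate}
\end{proposition}

\begin{proof}
The quadratic form
\begin{equation}
\begin{aligned}
  \Phi(u,v)&=\norm{u-v}_{A+R}^2+2u^{\T}Hv\\
  &=\tfrac12\norm{u+v}_H^2+\tfrac12\norm{u-v}_{2(A+R)-H}^2
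\end{aligned}
\label{eq:form}
\end{equation}
is symmetric in \(u\) and \(v\), and (a) says exactly that it is positive
definite. Adding \(A(u-v)\) to both sides of \eqref{eq:linear} gives
\[
  A(w-v)=-\tfrac12\nabla_v\Phi(u,v).
\]
Thus \(L\) takes a preconditioned gradient step in the second argument and
then exchanges the arguments. Expanding \(\Phi(u,\cdot)\) about \(v\) gives,
for \(z=(u,v)\),
\begin{equation}
\begin{aligned}
  \Phi(Lz)=\Phi(u,w)&=\Phi(z)-2\norm{w-v}_A^2+\norm{w-v}_{A+R}^2\\
  &=\Phi(z)-\norm{w-v}_{A-R}^2.
\end{aligned}
\label{eq:descent}
\end{equation}
In particular, \(\Phi(L^2z)\leq\Phi(z)\). Two steps update \(v\) and then
\(u\), so equality means that neither vector moves. In that case \(L^2z=z\)
and both partial gradients vanish, that is, \(\nabla\Phi(z)=0\).

(a)\(\Rightarrow\)(b). A positive definite form has no critical point except
zero, so \(\Phi(L^2z)<\Phi(z)\) for \(z\neq0\). In the norm
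\begin{equation}
  |z|^2=\Phi(z)+\Phi(Lz)
  \label{eq:norm}
\end{equation}
this reads \(|Lz|<|z|\). The unit sphere is compact, so \(|L|<1\).

(b)\(\Rightarrow\)(c). The powers of \(L\) tend to zero.

(c)\(\Rightarrow\)(a). Let \(z\neq0\). Since \(L^nz\to0\), we have
\(L^2z\neq z\), and so
\[
  \Phi(z)>\Phi(L^2z)\geq\lim_{n\to\infty}\Phi(L^nz)=0.\qedhere
\]
\end{proof}

\subsection{The exact stability condition}

For \(H_*\succ0\), the next statement is \cite[Theorem~3.9]{zzl2026}. Here
positivity of the Hessian is part of the equivalence.

\begin{theorem}
\label{thm:stability}
Let \(q_*>0\) and \(\kappa_*=q_*/Q_*\), and linearize \eqref{eq:update} at
\((\theta,p,q)=(\theta_*,0,q_*)\). The parameter--momentum block is Schur
stable if and only if
\begin{equation}
  0\prec\kappa_*H_*\prec2B_*+\frac{2(1+\beta)}{\eta}M^{-1}.
  \label{eq:criterion}
\end{equation}
In that case \(|L(\theta_*,\kappa_*)|<1\) for some norm on \(\R^{2d}\).
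\end{theorem}

\begin{proof}
At \(q=q_*\), continuity in \eqref{eq:exact-form} shows that the update is
\(z\mapsto L(\theta_*,\kappa_*)z+o(\norm{z})\). The block is therefore similar
to \(L(\theta_*,\kappa_*)\). Apply Proposition~\ref{prop:descent} with
\[
  A=M^{-1}+\eta B_*,\qquad R=\beta M^{-1},\qquad H=\eta\kappa_*H_*.
\]
Here \(A-R=(1-\beta)M^{-1}+\eta B_*\succ0\), and dividing (a) by \(\eta\)
gives \eqref{eq:criterion}.
\end{proof}

\begin{remark}
In \cite[Appendix~A.2]{zzl2026}, sufficiency passes from a matrix polynomial
to Rayleigh quotients of complex vectors and distinguishes real from nonreal
roots. Necessity is a second argument, with a singular case and a continuation
of the smallest eigenvalue. The contracting norm is a third construction, by
a Lyapunov series \cite[Appendix~A.4]{zzl2026}. Identity \eqref{eq:descent}
replaces all three, and equality in the stability condition needs no separate
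treatment. The choice \(R=\beta A\) also recovers the condition
\(\eta\kappa_*H_*\prec2(1+\beta)(M^{-1}+\eta B_*)\) for momentum appended
after the solve \cite[Appendix~A.3]{zzl2026}.
\end{remark}

\subsection{Geometric convergence of the relaxed update}

By \eqref{eq:interval}, the following statement contains
\cite[Theorem~3.11]{zzl2026}.

\begin{theorem}
\label{thm:convergence}
Suppose that \(H_*\succ0\) and that \eqref{eq:condition} holds. There are
constants \(\delta,c_0,c_1>0\) and \(r\in(0,1)\) with the following property.
Start \eqref{eq:update} from
\[
  a_0=\norm{\theta^0-\theta_*}+\norm{p^0}<\delta,\qquad q^0=Q(\theta^0),
\]
and at each step accept any scalar satisfying \eqref{eq:interval}. Then every
\(\theta^n\) lies in \(U\), the scalars converge to a limit \(q_\infty>0\),
and
\begin{equation}
  \norm{\theta^n-\theta_*}+\norm{p^n}\leq c_0r^na_0,
  \qquad
  0\leq Q_*-q_\infty\leq c_1a_0^2.
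  \label{eq:conclusions}
\end{equation}
In particular, the same constants serve for the relaxation
\eqref{eq:relaxation} with every sequence \(\rho^n\in[0,1]\).
\end{theorem}

The proof, given in \ref{app:convergence}, shows that
\(Q(\theta)-q+\lambda|z|^2\) is nonincreasing along the iterates for a
suitable constant \(\lambda\).

\begin{remark}
The argument in \cite[Appendix~A.4]{zzl2026} follows \(q^n\) itself. It
estimates the increment and the dissipation, bounds the change in \((q^n)^2\)
from both sides through the two branches of \eqref{eq:relaxation}, divides by
a lower bound for \(q^n\), and sums the drift inside an induction. The
tracking error \(Q^n-q^n\) is nonnegative by construction, so a single upper
estimate suffices, and Taylor's formula supplies it. Because the size of
\(\rho^n\mathcal D^n\) plays no role, Theorem~\ref{thm:convergence} also
covers unbounded sequences \(\rho^n\geq0\) and resets \(q^{n+1}=Q^{n+1}\) at
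arbitrary steps.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We derived the exact local stability condition and the local convergence of
the PB--SAV momentum optimizer from two monotone quantities. The first is a
symmetric quadratic form in consecutive iterates, which the linearized update
never increases and which is positive definite precisely in the stable regime.
The second adds the scalar tracking error to a multiple of the resulting
squared norm. The hypotheses are those of \cite{zzl2026}, and the conclusions
extend to every scalar rule satisfying \eqref{eq:interval}. As in that work,
the local theory is for a fixed mobility, and the rate and the radius of
attraction are not computed explicitly.

\appendix

\section{Proof of local convergence}
\label{app:convergence}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Theorem~\ref{thm:stability} with \(\kappa_*=1\) provides a norm and a number
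\(r\) with \(|L(\theta_*,1)|<r<1\). Since \(Q\) is of class \(C^2\) and
\(\Delta\theta^{n+1}\) is a fixed linear function of \(z^{n+1}\), Taylor's
formula and \eqref{eq:scalar} give a constant \(\Lambda>0\) such that
\begin{equation}
  Q^{n+1}-Q^n-d^{n+1}\leq\Lambda|z^{n+1}|^2
  \qquad\text{whenever }\theta^n,\theta^{n+1}\in U.
  \label{eq:taylor}
\end{equation}
Let \(e=Q(\theta)-q\) be the tracking error, so that
\(\kappa=1-e/Q(\theta)\), and define
\[
  \mathcal V(z,e)=e+\lambda|z|^2,\qquad \lambda=\frac{\Lambda}{1-r^2}.
\]
By continuity there is an \(\varepsilon\in(0,Q_*)\) such that
\begin{equation}
  e\geq0,\quad\mathcal V(z,e)\leq\varepsilon
  \quad\Longrightarrow\quad
  \theta\in U,\quad|L(\theta,\kappa)|\leq r.
  \label{eq:sublevel}
\end{equation}

Suppose that \(e^n\geq0\) and
\(\mathcal V^n=\mathcal V(z^n,e^n)\leq\varepsilon\). Then
\(|z^{n+1}|\leq r|z^n|\) by \eqref{eq:exact-form}, and \eqref{eq:sublevel}
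applied to \((z^{n+1},0)\) gives \(\theta^{n+1}\in U\). From
\eqref{eq:interval} and \eqref{eq:taylor},
\[
  0\leq e^{n+1}
  \leq\max\{0,\;e^n+Q^{n+1}-Q^n-d^{n+1}\}
  \leq e^n+\Lambda|z^n|^2.
\]
Consequently,
\begin{equation}
  \mathcal V^{n+1}\leq e^n+(\Lambda+\lambda r^2)|z^n|^2=\mathcal V^n,
  \label{eq:lyapunov}
\end{equation}
and the supposition holds again at step \(n+1\).

Choose \(k\geq1\) so that the norms \(|z|\) and
\(\norm{\theta-\theta_*}+\norm{p}\) agree within a factor \(k\). Set
\(c_0=k^2\), \(c_1=\lambda k^2\), and \(\delta=(\varepsilon/c_1)^{1/2}\).
Since \(e^0=0\), we have \(\mathcal V^0\leq c_1a_0^2<\varepsilon\). Hence
\(\theta^n\in U\) and \(|z^n|\leq r^n|z^0|\) for all \(n\), which gives the
first bound in \eqref{eq:conclusions}. By \eqref{eq:lyapunov},
\(\mathcal V^n\) decreases to some \(\mathcal V_\infty\in[0,c_1a_0^2]\), and
therefore
\[
  q^n=Q^n+\lambda|z^n|^2-\mathcal V^n
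  \longrightarrow Q_*-\mathcal V_\infty>Q_*-\varepsilon>0.
\]
This gives the second bound. No constant depends on how the scalars are
selected in \eqref{eq:interval}.
\end{proof}

\section{The dissipation used in the relaxation}
\label{app:energy}

In \cite{zzl2026}, the quantity \eqref{eq:dissipation} arises as the decrease
of \(q^2+\norm{p}_M^2/(2\eta)\) in an unrelaxed step. We check that the two
descriptions agree. The calculation is a rearrangement of the proof of
\cite[Theorem~3.6]{zzl2026} and is not used above. It allows a varying
mobility, with \(M^{n+1}\) in place of \(M\) in \eqref{eq:update}.

Put \(y=p^{n+1}-\beta p^n\). Equation \eqref{eq:solve} reads
\[
  \frac{y}{\eta}+\frac{\bar q^{n+1}}{Q^n}g^n
  +\alpha S^n\Delta\theta^{n+1}=0,
\]
and multiplication by \(\Delta\theta^{n+1}=M^{n+1}p^{n+1}\) gives
\[
  \frac{y^{\T}M^{n+1}p^{n+1}}{\eta}+2\bar q^{n+1}d^{n+1}
  =-\alpha\norm{\Delta\theta^{n+1}}_{S^n}^2.
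\]
Square the relations \(q^n=\bar q^{n+1}-d^{n+1}\) and
\(\beta p^n=p^{n+1}-y\), the latter with weight \(M^{n+1}/(2\eta)\), and add
them. The last identity evaluates the cross terms, leaving
\begin{multline*}
  (q^n)^2+\frac{\norm{p^n}_{M^n}^2}{2\eta}
  -(\bar q^{n+1})^2-\frac{\norm{p^{n+1}}_{M^{n+1}}^2}{2\eta}\\
  =\frac{\norm{y}_{M^{n+1}}^2+\norm{p^n}_{M^n-\beta^2M^{n+1}}^2}{2\eta}
  +(d^{n+1})^2+\alpha\norm{\Delta\theta^{n+1}}_{S^n}^2.
\end{multline*}
The right-hand side is nonnegative when \(0\prec M^{n+1}\preceq M^n\), and it
equals \eqref{eq:dissipation} when the mobility is fixed.

\end{document}
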